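# An Exponential Lower Bound for Building Global Valuations by Combination and Marginalization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the framework of Cano, Delgado, and Moral [1], a system of information is complete and deterministic when its rules produce exactly one global valuation. If the system is defined on a directed acyclic graph with $n$ nodes, that valuation costs $n-1$ combinations. We show that other complete and deterministic systems need exponentially many, even when the dependence structure is a chain.

For almost every strictly positive Markov chain on $n$ four-valued variables, a fixed choice of $O(n)$ of its tables, each on at most three variables, generates such a system. Every calculation of its global valuation from these tables and neutral elements, by combination and marginalization, takes $2^{\Omega(n)}$ operations. If division is allowed, $O(n)$ operations suffice.

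For the class of chain systems used here, we also prove that the rules of [1] derive every marginal that has a generally valid expression in the two operations, and that deciding completeness is PSPACE-complete. For arbitrary systems with the dependence structure of a polytree, deciding completeness under these rules is EXPTIME-complete.

KEYWORDS: ***system of information, conditional valuation, combination, marginalization, division, lower bound***

## 1. INTRODUCTION

Cano, Delgado, and Moral [1] added conditional valuations to the axiomatic framework of Shenoy and Shafer [2], together with rules for building valid valuations from given ones. The rules use only combination, marginalization, and the neutral element, so they make sense in theories without division. Proposition 7 of [1] treats the case of one valuation for each node of a directed acyclic graph, conditioned on its parents. The rules then give a unique global valuation. On a polytree, its one-variable marginals are found by an abstract form of Pearl's algorithm [3].

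The rules apply equally to conditional valuations that do not follow the arcs. This raises three questions. Can the global valuation still be calculated efficiently? Could better rules, based on the same operations, do more? Can we recognize efficiently the systems that have a global valuation? We study them in Probability Theory, because a method valid in every theory must be valid there.

NOTATION The variables are $X_1,\dots,X_n$. We identify them with their indexes and put $N=\{1,\dots,n\}$.

- A valuation on $I\subseteq N$ is a non-negative function of $X_I$, considered up to a positive constant.
- Combination, $\otimes$, is the pointwise product. The marginal $V^{\downarrow J}$ is the sum over the variables outside $J$. Neutral elements are constant functions.
- $I\perp K\mid J$ means that $J$ d-separates $I$ from $K$ in the given graph [3]. The three sets are disjoint.

EXAMPLE 1 Let $P$ be a strictly positive Markov chain $X_1\to\cdots\to X_5$. Suppose that we know $P(X_1,X_5)$, $P(X_3|X_1,X_5)$, $P(X_2|X_1,X_3)$, and $P(X_4|X_3,X_5)$. Each conditional table inserts a variable between two that are already present. The combination of the four tables is $P$.

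EXAMPLE 2 Suppose instead that we know $P(X_1,X_5)$, $P(X_2|X_1,X_5)$, $P(X_3|X_2,X_5)$, $P(X_4|X_1,X_5)$, and $P(X_3|X_1,X_4)$. Insertions give the marginals on $\{1,2,3,5\}$ and $\{1,3,4,5\}$, and hence

$$P=P^{\downarrow\{1,2,3\}}\,P^{\downarrow\{3,4,5\}}\big/P^{\downarrow\{3\}}.$$

By Proposition 6 below, no generally valid expression in combination and marginalization can replace this quotient.

Our main result, Proposition 10, lies between these examples: division can be avoided, but only at exponential cost. The bound covers all calculations from the given tables and neutral elements by the two operations. Intermediate results may be reused, may involve any number of variables, and need not have a probabilistic meaning. No other operations or constant valuations are allowed.

Division of valuations has been studied by Shenoy [4], Lauritzen and Jensen [5], and Kohlas [6]. It is not needed for efficient propagation in a join tree, since the method of [2] does without it. We know of no earlier superpolynomial gap caused by division in the number of operations with valuations.

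For operations with numbers, Strassen [7] showed that division can be removed at polynomial cost from the calculation of a polynomial of polynomially bounded degree, if subtraction is available. Fomin, Grigoriev, and Koshevoy [8], using a bound of Jerrum and Snir [9], proved an exponential gap when it is not. Those bounds do not settle our question, because one marginalization may sum exponentially many terms at unit cost.

Derivations from arbitrary marginal and conditional distributions also occur in causal inference. Tikka, Hyttinen, and Karvanen [10] search for them with rules that include division. Kivva, Novik, and Kiyavash [11] show that do-calculus does not identify everything that such data determine. In our main example the data determine the answer and the rules find it; the issue is the cost.

Two ideas are borrowed. Treating an expression as a combinatorial structure, and testing it on specially chosen data, is familiar from Chandra and Merlin [12]. Simulating a space-bounded machine by local changes in a word is standard in reconfiguration; see Wrochna [13].

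The second section describes the rules and the calculations allowed. The third finds the structure of every correct calculation from tables like those in the examples. The fourth proves the lower bound, and the fifth determines the complexity of deciding completeness.

## 2. SYSTEMS OF INFORMATION AND PROGRAMS

We restate Definitions 4–6 of [1], regarding the label of a valuation as part of it. The label $(I,J)$, with $I\cap J=\emptyset$, indicates information about $X_I$ given $X_J$.

DEFINITION 1 *The system generated by a list of labeled valuations is its closure under the following rules.*

- *Product. Valuations labeled $(J,\emptyset)$ and $(I,J)$ are combined to give one labeled $(I\cup J,\emptyset)$.*
- *Extension. If $I\perp K\mid J$, a valuation labeled $(I,J)$ is combined with the neutral element on $K$ to give one labeled $(I,J\cup K)$.*
- *Reduction. If $I'\subseteq I$, a valuation labeled $(I,J)$ is marginalized to give one labeled $(I',J)$.*

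*The system is complete if it has a valuation labeled $(N,\emptyset)$. It is complete and deterministic if it has exactly one.*

Completeness depends only on the graph and the initial labels. It can be described in terms of sets of variables.

PROPOSITION 1 Let $\mathcal K$ be the least family that contains $\emptyset$ and has these properties:

(a) Subsets of members of $\mathcal K$ are in $\mathcal K$.

(b) If $S\in\mathcal K$, $(I_0,J_0)$ is an initial label, $J_0\subseteq S$, $I\subseteq I_0\setminus S$, and $I\perp S\setminus J_0\mid J_0$, then $S\cup I\in\mathcal K$.

(c) If $S,S'\in\mathcal K$ and $S\perp S'\mid\emptyset$, then $S\cup S'\in\mathcal K$.

For nonempty $S$, the label $(S,\emptyset)$ occurs in the system if and only if $S\in\mathcal K$.

*Proof* Reduction implements (a). Reduction, extension, and product implement (b). Extension and product implement (c).

Conversely, call $(I,J)$ good if $I\subseteq I_0$, $J_0\subseteq J$, and $I\perp J\setminus J_0\mid J_0$ for some pair $(I_0,J_0)$ that either is an initial label or has $I_0\in\mathcal K$ and $J_0=\emptyset$. Initial labels are good. Reduction and extension preserve goodness, by the decomposition and contraction properties of d-separation.

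If $(I,J)$ is good and $J\in\mathcal K$, then $I\cup J\in\mathcal K$, either by (b) or by (a) and (c). In particular, a good label $(S,\emptyset)$ has $S\in\mathcal K$. It follows that product also preserves goodness. ■

DEFINITION 2 *An interpolation scheme on the chain $X_1\to\cdots\to X_n$ is a set of triples $u<v<w$, written $(v|u,w)$. A model is a strictly positive Markov chain $P$, not necessarily homogeneous, whose variables take the four values $a,b,c,*$. Its tables are*

- *the initial table $P(X_1,X_n)$, labeled $(\{1,n\},\emptyset)$;*
- *for each triple, the interpolation table $P(X_v|X_u,X_w)$, labeled $(\{v\},\{u,w\})$.*

On a chain, (c) adds nothing. The family $\mathcal K$ of a scheme therefore consists of the sets reached from $\{1,n\}$ by two moves. We may delete any element. We may insert $v$ when $(v|u,w)$ is in the scheme and $u,w$ are consecutive elements of the current set.

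Since d-separation implies conditional independence, every derived valuation labeled $(I,J)$ equals $P(X_I|X_J)$. So if $N\in\mathcal K$, the tables of every model generate a complete and deterministic system. We then call the scheme complete.

DEFINITION 3 *A program for a scheme is a finite sequence of lines. Each line is a table, a neutral element, the combination of two earlier lines, or a marginal of an earlier line. The last line is the result. The program is correct for a nonempty $T\subseteq N$ if its result is $P^{\downarrow T}$ for every model $P$.*

We evaluate programs without normalizing. If $E$ is the result, correctness means that

$$E(\xi)\,P^{\downarrow T}(\eta)=E(\eta)\,P^{\downarrow T}(\xi)\quad\text{for all values }\xi,\eta\text{ of }X_T.\tag{1}$$

Choosing the program after inspecting the numbers in the tables almost never helps.

PROPOSITION 2 For almost every model $P$, with respect to Lebesgue measure on the initial and transition probabilities, every program whose result at $P$ is $P^{\downarrow T}$ is correct for $T$.

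*Proof* Both sides of (1) are rational functions of the parameters. An incorrect program therefore satisfies (1) only on a null set. There are countably many programs. ■

To study a program, we unfold it into a rooted tree, duplicating a line each time it is used. Each node is an *occurrence* of a line. For a fixed variable, consider the nodes whose valuations involve it. The connected components of this set are the *copies* of the variable. Thus at most $n$ copies contain any given node. Those that contain the root are the *outputs*.

The leaves that are tables will be called *factors*. An interpolation factor $(v|u,w)$ involves three copies. The copy of $v$ is its *head*, and those of $u$ and $w$ are its *left and right ends*. Both copies in an initial factor are called heads.

By distributivity, $E$ is obtained by giving a value to each copy, multiplying the corresponding entries of all factors, and summing over the values of the copies that are not outputs.

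## 3. PROGRAMS ON A MARKOV CHAIN

Fix a scheme and a program that is correct for $T$. We shall test the program on two chains with zero probabilities. The next proposition justifies this.

PROPOSITION 3 Let $P$ be a Markov chain in which, at every position, $a,b,c$ have positive probability and $*$ has probability zero. When $P(x_u,x_w)=0$, let the table $(v|u,w)$ give probability one to $X_v=*$. Then (1) holds for these tables.

*Proof* For $\varepsilon,M>0$, give each sequence of values the product of the following weights.

- The first value has its probability under $P$, or weight $\varepsilon$ if it is $*$.
- A transition within $\{a,b,c\}$ has its probability under $P$, with zero replaced by $\varepsilon^3$.
- A transition between $*$ and another value, in either direction, has weight $\varepsilon$. A transition from $*$ to $*$ has weight 1.
- Each occurrence of $*$ has an additional weight $M$.

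After normalization this is a model, and it tends to $P$ as $\varepsilon\to0$. Its conditional tables tend to those of $P$ wherever $P(x_u,x_w)>0$.

Suppose that $P(x_u,x_w)=0$. The conditional table is determined by the weights of the segments from position $u$ to position $w$ with these end values. Let $d\le2$ be the number of end values different from $*$. A segment containing $*$ has order at least $d$ in $\varepsilon$. A segment without $*$ uses a forbidden transition, so it has order at least 3. The segment whose interior is all $*$ has order $d$, and it alone has the highest power of $M$.

Letting $\varepsilon\to0$ and then $M\to\infty$ therefore gives the stated tables. Equation (1) is preserved under limits. ■

The first test isolates a part of the program in which no copy is generated twice. Call a coloring of the copies by $0,1,*$ *admissible* if it satisfies two conditions.

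- The heads of each initial factor are both colored 0 or both colored 1.
- The head of an interpolation factor has color 0 if both ends have color 0, color 1 if both have color 1, and color $*$ otherwise.

PROPOSITION 4 There is an admissible coloring in which all outputs have color 1, exactly one initial factor has heads of color 1, and each copy of color 1 is a head of at most one factor.

*Proof* Let $0<\lambda,t<1$. With probability $\lambda$, let all variables equal $c$. Otherwise let them be independent, taking $a$ and $b$ with probabilities $t$ and $1-t$. This is a Markov chain to which Proposition 3 applies.

Given an assignment of values to the copies, color $a$ and $b$ by 0, $c$ by 1, and $*$ by $*$. The product of the factors is positive exactly when this coloring $\ell$ is admissible.

Let $k(x)$ be the number of factors with head $x$. Let $q$ be the number of initial factors, and let $j(\ell)$ be the number of them colored 1. The assignments with coloring $\ell$ have total weight $\lambda^{j(\ell)}(1-\lambda)^{q-j(\ell)}G_\ell(t)$, where

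$$G_\ell(t)=\prod_{x:\ \ell(x)=0}\left(t^{k(x)}+(1-t)^{k(x)}\right).$$

In (1), take $\eta=(c,\dots,c)$ and sum over $\xi\in\{a,b\}^T$. With $\rho=\lambda/(1-\lambda)$, we obtain the polynomial identity

$$\sum_{\ell:\ \text{outputs colored }0}\rho^{\,j(\ell)+1}G_\ell(t)=\sum_{\ell:\ \text{outputs colored }1}\rho^{\,j(\ell)}G_\ell(t),$$

where both sums are over admissible colorings.

The polynomial $t^k+(1-t)^k$ has positive leading coefficient, and it has positive degree exactly when $k\ge2$. Compare the coefficients of $\rho^1$. On the left, the coloring with all copies colored 0 contributes the largest possible degree in $t$, and this term cannot cancel. So some $\ell$ on the right has $j(\ell)=1$ and attains the same degree. It must give color 0 to every copy with $k(x)\ge2$. ■

Fix such a coloring. Let $\alpha$ and $\omega$ be the copies of $X_1$ and $X_n$ in the initial factor of color 1.

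DEFINITION 4 *The assembly $\Gamma$ is the directed graph built as follows. Begin with the arc $\alpha\to\omega$. While there is an unused interpolation factor with a directed path from its left end $x$ to its right end $y$, insert its head $z$ and the arcs $x\to z\to y$. Write $\mathrm{left}(z)=x$ and $\mathrm{right}(z)=y$.*

All vertices of $\Gamma$ have color 1. Each is therefore a head of exactly one factor in the whole tree, and each insertion adds a new vertex. Indexes of variables increase along arcs, and every vertex lies on a path from $\alpha$ to $\omega$.

PROPOSITION 5 All outputs lie on one directed path from $\alpha$ to $\omega$ in $\Gamma$.

*Proof* Apply Proposition 3 to the following chain. The first value is uniform on $\{a,b,c\}$. The value $a$ is followed by $a$ or $b$ with equal probability, while $b$ and $c$ never change. The possible sequences are $c\cdots c$ and those of the form $a^ib^{n-i}$.

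Call a copy *grounded* if it belongs to the least set that contains $\alpha,\omega$ and contains the head of an interpolation factor whenever it contains both ends. Vertices of $\Gamma$ are grounded, and grounded copies have color 1.

For any vertex $x_0$ of $\Gamma$, assign values as follows.

- Copies of color 0 receive $c$.
- Copies of color $*$, and ungrounded copies of color 1, receive $*$.
- A vertex of $\Gamma$ receives $b$ if it is $x_0$ or can be reached from $x_0$, and $a$ otherwise.
- The other grounded copies are treated in the order in which they become grounded. Each receives a value that makes positive the unique factor of which it is the head.

The last step is possible because the tables are conditional distributions. By induction, copies of color 1 receive values in $\{a,b,*\}$.

We check that every factor is positive. A factor with a head of color 0 sees only $c$. A factor with a head in $\Gamma$ sees values $a,b$ with no $b$ before an $a$. If the head has color $*$, the values of the ends have probability zero, so the value $*$ is right. If the head is ungrounded of color 1, so is one of the ends, and $*$ is again right. The remaining factors are positive by construction.

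Thus $E$ is positive at the values given to the outputs. By (1), those values have positive probability, whatever the choice of $x_0$. In particular, no output receives $*$, so all outputs are grounded.

Suppose that an output is not in $\Gamma$. Moving backward from heads to ends, we reach a copy $z\notin\Gamma$ whose factor has both ends $x,y$ in $\Gamma$. There is no path from the left end $x$ to $y$, since otherwise $z$ would have been inserted. Take $x_0=x$. The ends receive $b,a$, which forces $z$ to receive $*$. A factor with an end equal to $*$ forces $*$ on its head, so the output receives $*$. This is a contradiction.

Finally, let $x,y$ be outputs, with $x$ a copy of the earlier variable. If there were no path from $x$ to $y$, the choice $x_0=x$ would give them the impossible values $b,a$. Joining the paths between consecutive outputs, and extending to $\alpha$ and $\omega$, finishes the proof. ■

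PROPOSITION 6 An interpolation scheme has a correct program for a nonempty set $T$ if and only if $T\in\mathcal K$.

*Proof* A derivation by the rules is a correct program.

For the converse, we show by induction on the insertions that the variables on any path from $\alpha$ to $\omega$ form a member of $\mathcal K$. This holds for the first arc. When $z$ is inserted, a new path must use $\mathrm{left}(z)\to z\to\mathrm{right}(z)$. Replace these two arcs by the earlier path that allowed the insertion. The resulting set of variables is in $\mathcal K$. Delete its elements between the two ends, and insert the variable of $z$. This gives the variables of the new path.

Now apply Proposition 5 and property (a). ■

Consequently, further rules cannot make an incomplete interpolation scheme complete, provided that they are sound for strictly positive probabilities and are expressed by combination, marginalization, and neutral elements. In Example 2, the last insertion would need a triple $(v|v-1,v+1)$, and there is none.

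## 4. A LOWER BOUND ON THE NUMBER OF COMBINATIONS

We now design schemes whose assemblies must contain a long computation.

DEFINITION 5 *A sweep of width $m\ge2$ consists of finite alphabets $\Sigma_1,\dots,\Sigma_m$, initial letters $s(i,0)\in\Sigma_i$, maps $\varphi_i:\Sigma_{i-1}\times\Sigma_{i+1}\to\Sigma_i$, and a set $Z\subseteq\Sigma_m$. Here $\Sigma_0$ and $\Sigma_{m+1}$ contain one dummy letter. For $r\ge1$, row $r$ is defined from left to right by*

$$s(i,r)=\varphi_i\big(s(i-1,r),\,s(i+1,r-1)\big).$$

*The sweep stops at $R$ if $R$ is the least $r\ge1$ with $s(m,r)\in Z$.*

Each row determines the next. So if the sweep stops at $R$, rows $1,\dots,R$ are distinct.

We associate a scheme with a sweep. Its chain consists of the variable 1, then columns $1,\dots,m$, then a variable $f=n-1$, and finally $n$. Column $i$ contains, in any order:

- a *working variable* $[i,\sigma,p]$ for each letter $\sigma\in\Sigma_i$ and parity $p\in\{0,1\}$;
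- a *starting variable* $o_i$, which is said to have letter $s(i,0)$ and parity 0.

The working variables $[m,\sigma,p]$ with $\sigma\in Z$ are called *terminal*. There are four kinds of triples.

1. $(o_i\,|\,o_{i-1},n)$ for $1\le i\le m$, where $o_0=1$.
2. $([i,\varphi_i(\sigma,\tau),p]\,|\,u,w)$, where $u=[i-1,\sigma,p]$ and $w$ is a nonterminal variable of column $i+1$ with letter $\tau$ and parity $1-p$. For $i=1$ we take $u=1$, and for $i=m$ we take $w=n$, with the dummy letters.
3. $(f\,|\,u,n)$ for each terminal $u$.
4. $(v\,|\,v-1,f)$ for $1<v<f$.

Put $v(i,0)=o_i$, and $v(i,r)=[i,s(i,r),r\bmod2]$ for $r\ge1$.

PROPOSITION 7 If the sweep stops, its scheme is complete.

*Proof* Insert $o_1,\dots,o_m$. For $r=1,\dots,R$, and within each row for $i=1,\dots,m$, delete $v(i,r-1)$ and insert $v(i,r)$. Then insert $f$ and delete the last row from left to right. Finally, insert $2,\dots,n-2$ by triples of kind 4. ■

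PROPOSITION 8 Suppose that a program for this scheme is correct for a set containing $f$. Then the sweep stops at some $R$. Moreover, the assembly has distinct vertices $x(i,r)$, for $1\le i\le m$ and $0\le r\le R$, such that:

- $x(i,r)$ is a copy of $v(i,r)$;
- $\mathrm{left}(x(i,r))$ is $\alpha$ if $i=1$, and $x(i-1,r)$ otherwise;
- $\mathrm{right}(x(i,r))$ is $\omega$ if $r=0$ or $i=m$, and $x(i+1,r-1)$ otherwise.

*Proof* By Proposition 5, some copy of $f$ is inserted. Consider the assembly just before the first such insertion. Only triples of kinds 1 and 2 have been used.

We assign a row to each inserted vertex, maintaining the following assertion. A vertex $z$ in column $i$ and row $r$ is a copy of $v(i,r)$. Its left end is $\alpha$ if $i=1$, and otherwise has column $i-1$ and row $r$. Its right end is $\omega$ if $r=0$ or $i=m$, and otherwise has column $i+1$ and row $r-1$.

Under this assertion, an arc between inserted vertices advances one column and lowers the row by 0 or 1.

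An insertion of kind 1 receives row 0. Consider one of kind 2, with ends $x,y$. If $i=1$, give it the row following that of $y$. If $i=m$, give it the row of $x$. If $1<i<m$, the path from $x$ to $y$ has two arcs, so the row falls by 0, 1, or 2. The parities of $x$ and $y$ differ, so it falls by exactly 1, and we give the new vertex the row of $x$. In each case, the definition of the triple gives the required letter and parity.

Next we show that, for a vertex of kind 2 with $1<i<m$ and ends $x,y$,

$$\mathrm{right}(x)=\mathrm{left}(y).\tag{2}$$

Take the first insertion with these two ends, and the path $x\to z\to y$ that allowed it. If the row falls on the second arc, then $x=\mathrm{left}(z)$ and $y=\mathrm{right}(z)$, contrary to the choice of the first insertion. So it falls on the first arc, and $z=\mathrm{right}(x)=\mathrm{left}(y)$.

The left end of the first copy of $f$ is a copy of a terminal variable. Let $R\ge1$ be its row, and call it $x(m,R)$. Define the other vertices by

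$$x(i-1,r)=\mathrm{left}(x(i,r)),\qquad x(m,r-1)=\mathrm{right}(x(m-1,r)).$$

By (2) and downward induction on $i$, we get $\mathrm{right}(x(i,r))=x(i+1,r-1)$ for all $i<m$ and $r\ge1$. The vertices are distinct because their columns or rows differ.

For $1\le r<R$, the vertex $x(m,r)$ is the right end of a factor of kind 2, so its variable is not terminal. Hence the sweep stops exactly at $R$. ■

This shows that the unfolded tree is large. A short program can have a large tree, so we must also limit the reuse of lines.

PROPOSITION 9 Under the hypothesis of Proposition 8, the program has at least $R/(n(n+1))$ lines that are combinations.

*Proof* Let $e(i,r)$ be the unique factor with head $x(i,r)$. Let $\Lambda$ consist of these factors and the initial factor with heads $\alpha,\omega$. By Proposition 8 and uniqueness of the factors:

$$\text{a factor whose head is an end of a member of }\Lambda\text{ belongs to }\Lambda.\tag{3}$$

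For $1\le r\le R$, say that a node of the tree *holds* row $r$ if $e(1,r),\dots,e(m,r)$ are all below it.

The lowest node holding row $r$ is a combination. Some consecutive factors $e(i,r),e(i+1,r)$ lie under different children of it, so their common copy $x(i,r)$ contains the node. A node belongs to at most $n$ copies, and is therefore lowest for at most $n$ rows. It remains to prove that each line has at most $n+1$ occurrences that hold a row.

Different occurrences of one line have disjoint subtrees, so at most one is above $e(m,R)$. Let $\nu$ be an occurrence that holds a row $r$ and is not above $e(m,R)$. In the sequence

$$e(1,r),\dots,e(m,r),\ e(m-1,r+1),\ e(m,r+1),\ \dots,\ e(m-1,R),\ e(m,R),$$

the head of each factor is an end of the next. Take the longest initial segment lying below $\nu$. It includes row $r$. The head of its last factor is also used outside the subtree, so this copy contains $\nu$. Call its variable the *exit* of $\nu$, fixing one choice of $r$ for each $\nu$.

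Suppose that occurrences $\nu,\nu'$ of the same line have the same exit. The natural isomorphism between their subtrees preserves tables. It also preserves the sharing of copies, since the path between two nodes of a subtree stays in that subtree. Apply it to the segment chosen for $\nu$.

The image of the last factor has as its head the copy of the exit that contains $\nu'$. That copy is a head of a member of $\Lambda$, so by uniqueness the image is in $\Lambda$. Going backward and using (3), the image of the whole segment is in $\Lambda$.

In particular, the images of $e(1,r),\dots,e(m,r)$ are in $\Lambda$, and the head of each is the left end of the next. They therefore form a row, with the same working variables as row $r$. Rows $1,\dots,R$ are distinct, so this is row $r$. Both $\nu$ and $\nu'$ hold it, and hence $\nu=\nu'$.

There are at most $n$ exits, which proves the claim. ■

PROPOSITION 10 For $m\ge2$ and $n=17m+3$, there is an interpolation scheme with $O(n)$ triples and the following properties.

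1. For every model $P$, the tables generate a complete and deterministic system with global valuation $P$.
2. For almost every model $P$, every program whose result at $P$ is $P^{\downarrow T}$, with $n-1\in T$, contains at least
$$\frac{2^{m-1}}{n(n+1)}$$
combinations. This includes the global valuation and the marginal of the single variable $X_{n-1}$.
3. If the operation $V\mapsto V/V^{\downarrow J}$ is also allowed, $O(n)$ operations calculate $P$ for every model.

*Proof* We use a binary counter. For $1\le i<m$, let $y_i^r$ be the $i$th least significant digit of $r$. Let $c_i^r$ be the carry out of that digit when 1 is added to $r-1$. Put $y_0^r=y_m^r=0$, $c_0^r=1$, and $c_m^r=c_{m-1}^r$. Define

$$s(i,r)=(y_{i-1}^r,\,y_i^r,\,c_i^r)\quad(r\ge1),\qquad s(i,0)=(0,0,0).$$

The letter $s(i-1,r)$ supplies $y_{i-1}^r$ and $c_{i-1}^r$, which are constants when $i=1$. For $i<m$, the letter $s(i+1,r-1)$ supplies $y_i^{r-1}$. These data determine $s(i,r)$, so we have a sweep with alphabets $\{0,1\}^3$.

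Let $Z$ consist of the letters with carry 1. The sweep stops at $R=2^{m-1}$. Each column has 17 variables, and there are $O(n)$ triples. Part 1 follows from Proposition 7, and part 2 from Propositions 2 and 9.

For part 3, follow the moves in Proposition 7, but calculate only the marginals of pairs of consecutive elements. Deleting $v$ between $u$ and $w$ calls for

$$P^{\downarrow\{u,w\}}=\Big(P^{\downarrow\{u,v\}}\otimes\big(P^{\downarrow\{v,w\}}/P^{\downarrow\{v\}}\big)\Big)^{\downarrow\{u,w\}}.$$

Inserting $v$ calls for two marginals of $P^{\downarrow\{u,w\}}\otimes P(X_v|X_u,X_w)$.

Calculate each pair only the first time it appears. Every pair that appears contains one of $1,f,n$, or lies in columns at distance at most two. There are $O(n)$ such pairs, and they include all pairs $\{v,v+1\}$. Another $O(n)$ operations give $P$ by the Markov factorization. ■

This result is optimal in two respects. First, there are only $3^n$ labels, so every complete system yields a global valuation in $O(3^n)$ operations.

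Second, three variables per table cannot be reduced to two on a chain. Suppose that all initial valuations involve at most two variables, and let $S\in\mathcal K$ be an interval with $|S|\ge2$. Consider the last step of a shortest derivation of a superset of $S$. Either $S$ is contained in the domain of an initial unconditional valuation, or that step adds an end of $S$ conditioned on its neighbor in $S$. Thus $N$ can be built in at most $n$ steps from an initial valuation or a singleton. A singleton in $\mathcal K$ is reached from an initial unconditional valuation along a sequence of conditionals with no repeated variable. So $O(n)$ operations suffice.

## 5. THE COMPLEXITY OF COMPLETENESS

In this section the input is a graph and a list of labels. We use Savitch's theorem that nondeterministic polynomial space equals PSPACE [14], and the theorem that alternating polynomial space equals EXPTIME [15].

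PROPOSITION 11 Deciding whether an interpolation scheme is complete is PSPACE-complete. So is deciding whether it has a correct program for $N$.

*Proof* The two problems coincide by Proposition 6. They are in PSPACE, because we can guess insertions and deletions while storing only the current set.

For hardness, take a deterministic machine using polynomial space whose accepting configurations are stationary. Write its configuration at time $r$ as $y_1^r\cdots y_{m-1}^r$, with the state attached to the scanned cell and constant markers $y_0^r,y_m^r$. Then $y_i^r$ is a function of $y_{i-1}^{r-1},y_i^{r-1},y_{i+1}^{r-1}$. Put

$$s(i,r)=(y_{i-1}^r,\ y_i^r,\ y_i^{r-1},\ g_i^r),$$

where $g_i^r$ records whether an accepting state occurs in $y_1^r\cdots y_i^r$. In row 0, the last two coordinates are arbitrary.

The letters $s(i-1,r)$ and $s(i+1,r-1)$ determine $s(i,r)$. Let $Z$ consist of the letters that record acceptance. This sweep stops exactly when the machine accepts. By Propositions 7 and 8, that happens exactly when its scheme is complete. The scheme can be constructed in polynomial time. ■

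On a polytree, property (c) can join two separate derivations, and this allows alternation to be simulated. The next result concerns the rules of Definition 1 only.

PROPOSITION 12 Deciding completeness, when the dependence structure is given by a directed acyclic graph, is EXPTIME-complete. This remains true for polytrees with initial valuations on at most four variables each.

*Proof* The family $\mathcal K$ can be calculated in exponential time.

For hardness, take an alternating machine using polynomial space, with binary branching and a unique accepting configuration $y_0$. Configurations are words of length $m$. Let $W$ be the least set containing $y_0$ and closed under the following rule. If $y,y'\in W$, then $y''\in W$ whenever $y''$ is existential with successor $y$, or universal with successors $y,y'$. A finite automaton reading the three words in parallel recognizes this relation. The machine accepts exactly when its initial configuration $y_*$ is in $W$.

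*A flowchart.* Use two banks of registers, $A$ and $B$. Each has $m$ letter registers and a flag. From a point *start*, a nondeterministic flowchart chooses a bank $Y$ and one of three routines.

1. Set the flag of $Y$ to 0, write $y_0$ in $Y$, and set the flag to 1.
2. Test that both flags are 1, and set the flag of $Y$ to 0. At each position, read both banks, guess a third letter, advance the automaton, and write that letter in $Y$. If the automaton accepts at the end, set the flag of $Y$ to 1.
3. Test that $A$ has flag 1 and holds $y_*$, and go to the point *stop*.

Positions and automaton states are stored in the points, so the flowchart has polynomial size. Each edge tests one register value, writes one, or does nothing. We arrange that a writing edge is the only edge leaving its source.

*Instructions.* Add a register $C$ for points and a register $C'$ for edges. The following instructions may be executed in any order:

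- put *start* in $C$;
- put the edge $e$ in $C'$, if $C$ holds its source;
- perform the write of $e$, if $C'$ holds $e$;
- put the target of $e$ in $C$, if $C'$ holds $e$ and the value tested or written by $e$, if any, is present.

Each instruction writes one register and reads at most two others. A *store* is a partial assignment of values to registers. A *merge* takes bank $A$ from one store and bank $B$ from another, leaving $C,C'$ empty. Call a store reachable if it is obtained from the empty store by instructions and merges of reachable stores.

We claim that a store containing *stop* is reachable exactly when $y_*\in W$. By induction, every word of $W$ can be placed in either bank with flag 1, using routine 1, or a merge followed by routine 2. Routine 3 then gives one implication.

For the other, consider the successive edges put in $C'$ after a merge or from the empty store. The first leaves *start*. If $e'$ follows $e$, there are three cases. The edge $e'$ may leave *start*. It may leave the target of $e$, after $e$ has been completed. Or it may leave the source of $e$, in which case $e'=e$ or $e$ has changed neither bank. The banks therefore evolve through initial segments of routines.

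Such segments, and merges, preserve the assertion that a bank with flag 1 holds a word of $W$. Hence *stop* is reached only if $y_*\in W$.

*The polytree.* Begin with $z_A\to z_C\leftarrow z_B$. The *anchor* of a register is $z_A$ for bank $A$, $z_B$ for bank $B$, and $z_C$ for $C$ and $C'$. For each register, attach to its anchor a directed path with one variable for each value of the register. Place *stop* first on its path. The initial labels are:

- $(\{z_A\},\emptyset)$, $(\{z_B\},\emptyset)$, and $(\{z_C\},\{z_A,z_B\})$;
- for each instruction, the value written, conditioned on its anchor and the values read;
- for each register value other than *stop*, that value conditioned on its parent and *stop*.

Each label involves at most four variables.

For an instruction, the independence required in (b) holds exactly when the current set has no other value of the register being written. The independence in (c) holds for nonempty sets exactly when one lies within $z_A$ and bank $A$, and the other within $z_B$ and bank $B$.

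Labels of the last kind cannot be used before *stop* appears. By induction, up to and including its first appearance, the register values in every derived set belong to a reachable store. So completeness implies that *stop* is reachable.

Conversely, every reachable store, together with the three anchors, is in $\mathcal K$. The first three labels give the empty store. For an instruction, delete the old value and apply (b). For a merge, apply (a) and (c), and then add $z_C$. If *stop* is reachable, keep only it and the anchors, and add all other variables, parents first, by the labels of the last kind. Thus $N\in\mathcal K$. ■

Since $\mathrm P\ne\mathrm{EXPTIME}$, no polynomial-time criterion characterizes the complete systems, even on polytrees.

## 6. CONCLUSIONS

The efficient calculations of [1] depend on each initial valuation describing a node given its parents. Completeness, determinism, small tables, and the absence of loops do not together replace this assumption. On a chain, three-variable tables can force exponentially many combinations for a single prior marginal, although linearly many operations suffice with division.

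For interpolation schemes, the limitation lies in the operations rather than in the choice of rules. The rules already reach every marginal that has a correct program, and the lower bound holds for programs that follow no rules.

The lower bound is proved for four-valued variables and almost all numerical tables. Special tables, such as those of independent variables, can have short programs. We have not settled the case of binary variables, nor identified the widest class of systems for which the equivalence in Proposition 6 holds.
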